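# A SQUARE ROOT ITERATION BOUND WITHOUT BARRIERS FOR PRODUCTS OF ARBITRARY CONES

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

The square root in the iteration bound of interior point methods is normally derived from a self-concordant barrier. We derive it from inscribed and circumscribed circular cones. Call a convex cone $\kappa$-round if each interior point lies, after a linear transformation, on the common axis of two such cones whose radii have ratio $\kappa$. Consider a conic program over the product of a cone with a barrier of parameter $\nu_0$ and any number of further cones, the $i$-th being $\kappa_i$-round. Given oracles for the individual cones and a central starting pair, our algorithm reduces the duality gap by a factor $\epsilon$ in
$$O\big(\sqrt{\nu}\,\log^2(2\nu)\log(2/\epsilon)\big)\ \text{ iterations},\qquad \nu=\nu_0+\textstyle\sum_i\kappa_i^2 .$$
Each iteration solves one linear system in the problem data. The bound does not involve the dimensions of the round cones, and these cones need no barrier and no smoothness. If the feasible set is bounded, any strictly feasible point can replace the central pair, at the cost of an extra term in the last logarithm.

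AMS subject classification: 90C25, 90C51, 90C22.

**Key words.** Conic Programming, Circular Cones, Primal–Dual Interior Point Methods, Self-Concordance.

## 1 Introduction

Cone affine scaling methods replace a difficult cone by a linear image of a circular cone. Sturm and Zhang [18] obtained a polynomial method of this kind for linear programming. Berkelaar, Sturm and Zhang [2] obtained one for semidefinite programming (SDP) of order $n$, with $O(\sqrt n\log(1/\epsilon))$ iterations. Chua [4] then treated symmetric cones, and Renegar and Sondjaja [17] hyperbolicity cones. These methods are motivated by the geometry of the approximating cones, but their analysis uses the algebra of eigenvalues. This raises the question how much of the square root bound is due to the geometry alone.

For general cones, the square root comes from the theory of Nesterov and Nemirovskii [14]. If the cones $K_i$ have self-concordant barriers with parameters $\nu_i$, then programs over their product take $O((\sum_i\nu_i)^{1/2}\log(1/\epsilon))$ iterations. Recent methods for nonsymmetric cones [15, 20] attain the same bound. Its additive form is what lets a model combine many constraints of different types.

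However, a barrier can be expensive for a set that is close to a ball. Bubeck, Cohen, Lee and Li [3, Theorems 3 and 5] considered the $\ell_p$ ball in $\mathbb R^d$ for fixed $p>2$. Up to logarithmic factors, every barrier for it has parameter at least $d^{1/p}$, and every symmetric barrier has parameter at least $d$. Yet they solved problems with a single $\ell_p$ constraint by about $d^{|1/2-1/p|}$ linear systems, and Adil et al. [1] lowered this exponent further. These methods do not provide an additive rule for several constraints. Mehrotra and Sun [12] handled many constraints without self-concordance, but required twice differentiable functions whose Hessians vary by a bounded factor.

In this paper we prove an additive rule for arbitrary cones: up to logarithmic factors, *a $\kappa$-round cone costs no more than a barrier with parameter $\kappa^2$, whatever other constraints are present*. Thus $m$ cones of bounded roundness need about $\sqrt m$ iterations per digit, although their product may be no rounder than an orthant of dimension $m$. An SDP of order $n$ with additional $\ell_p$ constraints of dimensions $d_i$, for fixed $1<p<\infty$, needs about $(n+\sum_id_i^{|1-2/p|})^{1/2}$ iterations per digit. The known barriers [14, 19] give $(n+\sum_id_i)^{1/2}$. For $2<p<3$, the lower bound of [3] shows that no barrier has a parameter of order $d^{1-2/p}$.

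The main difficulty is that the factors of the product recover centrality at very different speeds. A semidefinite block needs a few steps, whereas a $\kappa$-round block may need of the order of $\kappa$ steps. Meanwhile, the linear constraints can transfer the error of a slow block to a fast block, which has no room for it. We let each block average its past at a rate of its own, and we control the transfer by one quadratic identity.

From [2] we take the two circular cones, the symmetric primal–dual transformation and the form of the proximity measure. Unlike [2], we do not optimize over the inscribed cone. Several other ingredients are borrowed. The proximity measure is a Fitzpatrick function [6], and scalings are averaged by the matrix geometric mean [16]. The step resembles a relaxed Peaceman–Rachford step [11]. Describing a central pair by the difference of its components is an old idea, used recently in [8]. Exponential potentials for centrality errors appear in [5, 9].

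Section 2 introduces a common generalization of barriers and circular cones, and states the algorithm. The search directions are constructed in Section 3, and Section 4 proves the iteration bounds.

Our notation is as follows. All cones are closed, convex and pointed, with nonempty interior, and $K^*$ is the dual of $K$. The Euclidean and spectral norms are both written $\|\cdot\|$, and $\|y\|_H=(y^THy)^{1/2}$. For pairs $z=(x,s)$ and $z'=(x',s')$ we put
$$q(z)=x^Ts,\qquad [z,z']=x^Ts'+s^Tx',\qquad \mathcal B(H)=\{(x,s):\|x\|_H\le1,\ \|s\|_{H^{-1}}\le1\}.$$
Logarithms are natural. Arithmetic, including matrix powers, is exact.

## 2 Fundamentals of scaling without barriers

We consider the primal problem
$$(P)\qquad\min\{c^Tx:\ Ax=b,\ x\in K_1\times\dots\times K_m\}$$
together with
$$(D)\qquad\max\{b^Ty:\ A^Ty+s=c,\ s\in K_1^*\times\dots\times K_m^*\}.$$
The duality gap of a feasible pair $(x,s)$ is $x^Ts$. Sections 2.1 and 2.2 concern a single factor $K$.

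### 2.1 Circular cones and fields

A cone $K\subseteq\mathbb R^d$ is **$\kappa$-round** if for each $x\in\operatorname{int}K$ there is an invertible linear map $T$ with $Tx=(1,0)$ and
$$\{(t,y):\|y\|\le t\}\subseteq TK\subseteq\{(t,y):\|y\|\le\kappa t\}.$$
By polarity, this holds if every compact cross-section of $K^*$ lies between an ellipsoid and its $\kappa$-fold dilate. John's theorem therefore gives every cone a finite $\kappa$. The cones $\mathcal C_{\rm in}^n$ and $\mathcal C_{\rm out}^n$ of [2] show that the semidefinite cone is $(n-1)$-round for $n\ge2$. Further examples are in Lemma A.3.

For $z=(x,s)$ and $t\ge0$, the inclusion $z+t\mathcal B(H)\subseteq K\times K^*$ is equivalent to
$$t\|y\|_H\le s^Ty\quad(y\in K),\qquad t\|g\|_{H^{-1}}\le g^Tx\quad(g\in K^*).\tag{1}$$

**Definition 2.1** *Let $1\le\Gamma\le4\vartheta$. A **$(\vartheta,\Gamma)$-field** on $K$ assigns to every $x\in\operatorname{int}K$ a pair $\hat z(x)=(x,\hat s(x))$ and a matrix $\hat H(x)\succ0$ such that*
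$$q(\hat z(x))=\vartheta,\qquad \hat z(x)+\mathcal B(\hat H(x))\subseteq K\times K^*,\tag{2}$$
*and, for all $x,x'\in\operatorname{int}K$,*
$$\|x-x'\|_{\hat H(x)}+\|\hat s(x)-\hat s(x')\|_{\hat H(x)^{-1}}+q(\hat z(x)-\hat z(x'))\le\Gamma.\tag{3}$$

A field need not be continuous, monotone, or a gradient. Since $0\notin\operatorname{int}K$, we have $1\le\|x\|_{\hat H(x)}\le\vartheta$.

An **oracle** for the field takes a point $x$. It returns $\hat s(x)$ and $\hat H(x)$ if $x\in\operatorname{int}K$, and otherwise a nonzero $g\in K^*$ with $g^Tx\le0$.

**Lemma 2.2** *(i) A $\kappa$-round cone has a $(2\kappa,8\kappa)$-field.*

*(ii) A cone with a $\nu_0$-logarithmically homogeneous self-concordant barrier $F$ has a $(4\nu_0,4)$-field.*

**Proof:** (i) In the coordinates given by $T$, take $\hat H=2I$ and $\hat s=(2\kappa,0)$. The unit $\hat H$-ball around $(1,0)$ lies in the inner circular cone. On the outer one, $\|(t,y)\|_{\hat H}\le2\kappa t$. Hence (2) holds with $\vartheta=2\kappa$.

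By (1) and the triangle inequality, the two norms in (3) add up to at most $2\vartheta+[\hat z(x),\hat z(x')]$. The last term of (3) equals $2\vartheta-[\hat z(x),\hat z(x')]$. So (3) holds with $\Gamma=4\vartheta$.

(ii) We use the following standard facts [13, 14]. First, $-F'(x)^Tx=\nu_0$, and the unit $F''(x)$-ball around $x$ lies in $K$. Second,
$$J:=(F'(x)-F'(x'))^T(x-x')\ge\frac{t^2}{1+t}\ge t-1\quad\text{for }t=\|x-x'\|_{F''(x)}.$$
Third, the conjugate barrier on $K^*$ has the same properties, with gradient $-x$ and Hessian $F''(x)^{-1}$ at $-F'(x)$.

Take $\hat s=-4F'$ and $\hat H=4F''$. Then (2) holds, and the left side of (3) is at most $2(J+1)+2(J+1)-4J=4$. □

### 2.2 A proximity measure

Fix a field. For $z\in K\times K^*$ define
$$\varphi(z)=\inf_{x'\in\operatorname{int}K}[z,\hat z(x')],\qquad E(z)=q(z)-\varphi(z)+\vartheta .$$
The function $\varphi$ is nonnegative, positively homogeneous and superadditive. On the semidefinite cone with $\hat s(X)=X^{-1}$ one finds $\varphi=2\operatorname{tr}V$ and $E=\|V-I\|_F^2$, where $V$ is the V-space solution of [2].

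We need control over a ball around $z$. For $z\pm h\in K\times K^*$ and $\sigma\ge0$, put
$$S_\sigma(z,h)=q(z)-\tfrac\sigma2\big(\varphi(z+h)+\varphi(z-h)\big)+\sigma^2\vartheta .$$
We call $(z,H)$ **$(t,D)$-centered** if $z+t\mathcal B(H)\subseteq K\times K^*$ and $S_1(z,h)\le D$ for all $h\in t\mathcal B(H)$. This implies $E(z)\le D$.

**Lemma 2.3** *(i) Each $(\hat z(x),\hat H(x))$ is $(1,\Gamma)$-centered.*

*(ii) We have $S_\sigma\ge0$ and $\sqrt{S_\sigma}\le\sqrt{S_1}+|1-\sigma|\sqrt\vartheta$. In particular, $E\ge0$ and $\sqrt q\le\sqrt E+\sqrt\vartheta$.*

*(iii) Let $(a,I)$ be $(\frac12,24\Gamma)$-centered. Then $E\le48\Gamma+\frac12$ on $a+\frac12\mathcal B(I)$. Moreover, if $z=a+(\xi,\zeta)\in K\times K^*$ and $E(z)\le3\Gamma$, then*
$$\xi^T\zeta+\tfrac12(\|\xi\|+\|\zeta\|)\le104\Gamma.\tag{4}$$

**Proof:** (i) Let $z=\hat z(x)$, $z'=\hat z(x')$ and $h\in\mathcal B(\hat H(x))$. By (3),
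$$[z+h,z']=2\vartheta-q(z-z')-[h,z-z']+[h,z]\ge2\vartheta-\Gamma+[h,z].$$
Take the infimum over $x'$, and average over $\pm h$.

(ii) For $z=(x,s)$ with $x\in\operatorname{int}K$, the choice $x'=x/t$ gives $\varphi(z)\le t\vartheta+q(z)/t$ for all $t>0$. Thus
$$\varphi(z)^2\le4\vartheta q(z).\tag{5}$$
This extends to all $x\in K$, since $\varphi$ does not decrease when an interior vector is added to $x$. The average $\bar\varphi$ of $\varphi(z\pm h)$ lies in $[0,\varphi(z)]$. Hence both terms of
$$S_\sigma=\Big(\sigma\sqrt\vartheta-\frac{\bar\varphi}{2\sqrt\vartheta}\Big)^2+\Big(q(z)-\frac{\bar\varphi^2}{4\vartheta}\Big)$$
are nonnegative, and the triangle inequality in the plane proves (ii).

(iii) For $h\in\frac12\mathcal B(I)$,
$$E(a+h)+E(a-h)=2S_1(a,h)+2q(h)\le48\Gamma+\tfrac12 ,$$
which gives the first claim. Next, (5) yields $\varphi(z)+\varphi(z')\le\varphi(z+z')\le2\vartheta+\frac12q(z+z')$ for all $z,z'\in K\times K^*$. Therefore
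$$q(z-z')=2q(z)+2q(z')-q(z+z')\le2E(z)+2E(z').$$
Take $z'=a-\frac12(\zeta/\|\zeta\|,\xi/\|\xi\|)$, reading $0/0$ as $0$. The left side of (4) is then at most $q(z-z')+\frac14\le102\Gamma+\frac54\le104\Gamma$. □

Centered pairs can be averaged. The *mean* of matrices is defined in Lemma A.1.

**Lemma 2.4** *Let $(z_j,H_j)$ be $(t_j,D_j)$-centered. Let $\lambda_j\ge0$ add up to one, with $t=\sum_j\lambda_jt_j>0$, and let $H$ be the mean of the $H_j$ with weights $\lambda_jt_j/t$. If $z-\sum_j\lambda_jz_j\in K\times K^*$, then $(z,H)$ is $(t,D)$-centered with*
$$D=\sum_j\lambda_jD_j+q(z)-\sum_j\lambda_jq(z_j).$$

**Proof:** By Lemma A.1, each $h\in t\mathcal B(H)$ equals $\sum_j\lambda_jh_j$ with $h_j\in t_j\mathcal B(H_j)$. Hence $z\pm h\in K\times K^*$ and $\varphi(z\pm h)\ge\sum_j\lambda_j\varphi(z_j\pm h_j)$. Substitute this into $S_1$. □

If $z=\sum_j\lambda_jz_j$, the difference $q(z)-\sum_j\lambda_jq(z_j)$ is unchanged by a common translation of all pairs.

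### 2.3 The symmetric transformation and the algorithm

Suppose that each $K_i$ has a $(\vartheta_i,\Gamma_i)$-field. Define
$$\nu=\sum_i\vartheta_i\Gamma_i,\qquad L=\log(300\nu),$$
$$\omega=\frac1{100L},\quad\alpha=\frac{2L}{\omega^2},\quad\theta=\frac1{40L},\quad\chi=\frac\omega{6L},\quad\delta=\frac{10^{-8}}{L^2\sqrt\nu}.$$

The algorithm keeps a feasible pair $(x,s)$, a level $\rho>0$, invertible matrices $W_i$ and vectors $d_i$. Block $i$ has level $\rho_i=\rho\sqrt{\Gamma_i}$. Its scaled iterate and its *anchor* are
$$z_i=\rho_i^{-1}(W_ix_i,\,W_i^{-T}s_i),\qquad a_i=z_i-(d_i,-d_i).$$
The transformation $(x,s,H)\mapsto(Wx,W^{-T}s,W^{-T}HW^{-1})$ takes a field on $K$ to a field on $WK$. It preserves $\vartheta$, $\Gamma$ and centeredness. All statements about scaled pairs refer to the transformed field.

We call a feasible pair **central at level $\rho$** if $(x_i,s_i)=\rho_i\hat z_i(x_i/\rho_i)$ for all $i$. Its gap is $\nu\rho^2$.

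> **Input:** a pair $(x,s)$ that is central at level $\rho$, and $\epsilon>0$.
>
> Set $W_i:=\hat H_i(x_i/\rho_i)^{1/2}$ and $d_i:=0$.
>
> **while** $x^Ts>\epsilon$ **do**
>
> 1. Set $\pi_i:=\exp(\alpha\|d_i\|^2)$, $P:=\max\{e^L,\pi_1,\dots,\pi_m\}$ and $v_i:=2\theta(\pi_i/P)d_i$.
> 2. Apply Lemma 3.2 to $a_i$, $v_i$ and $\tau_i^0:=9\delta\sqrt{\vartheta_i/\Gamma_i}$. This gives $\tau_i$, $H_i^\circ$ and $r_i$.
> 3. Solve (9) for $(\Delta x,\Delta s)$, and compute $u_i$ from (10).
> 4. Set $\eta:=\min\{1,\chi/\max_i\|u_i\|\}$, $\lambda_i:=\eta\tau_i$ and $G_i:=(H_i^\circ)^{4\lambda_i/(4+3\lambda_i)}$.
> 5. Update $(x,s):=(x,s)+\eta(\Delta x,\Delta s)$, $\ d_i:=d_i+\eta u_i$, $\ W_i:=G_iW_i$, $\ \rho:=(1-\eta\delta)\rho$.
>
> **end**

Figure 1: The scaling algorithm

We will show that every iteration preserves the property
$$(a_i,I)\text{ is }(\tfrac12,24\Gamma_i)\text{-centered for all }i,\qquad\Psi:=\sum_i\Gamma_i\pi_i\le e^{2L}.\tag{6}$$
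It holds initially by Lemma 2.3(i), and it implies $\|d_i\|\le\omega$.

## 3 Search directions

We first describe the work done within one block, and omit the block index. This work does not involve $A$, $b$ or $c$. Assume that $(a,I)$ is $(\frac12,24\Gamma)$-centered, write $a=(a_x,a_s)$, and put $\varepsilon_0=1/212$. The first task is to find a centered pair whose components have a prescribed difference.

**Lemma 3.1** *Let $\|w\|\le212\Gamma$. With $O(\Gamma^6)$ oracle calls one can find a $(1,2\Gamma)$-centered $(z^\circ,H^\circ)$ such that $(\xi,\zeta)=z^\circ-a$ satisfies $\|\xi-\zeta-w\|\le\varepsilon_0$.*

**Proof:** Put $R=25000\Gamma^2$, $\beta=1/(4R)$ and $N=\lceil32R^3/\varepsilon_0^2\rceil$. Start from $x_0=a_x$, and write $\xi_j=x_j-a_x$. For $j=0,\dots,N-1$, call the oracle at $x_j$.

- If $x_j\in\operatorname{int}K$, put $j$ in a set $J$, and let $\zeta_j=\hat s(x_j)-a_s$ and $f_j=\zeta_j-\xi_j+w$.
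- Otherwise let $f_j\in K^*$ be the vector returned.

If $f_j=0$, return $(\hat z(x_j),\hat H(x_j))$. If not, let $\mu_j=\beta/\|f_j\|$ and $x_{j+1}=x_j+\mu_jf_j$.

For $j\in J$, inequality (4) gives
$$\xi_j^Tf_j\le104\Gamma-\tfrac12(\|\xi_j\|+\|\zeta_j\|)-\tfrac12\|\xi_j\|^2+\tfrac12\|w\|^2\le R-\tfrac12\|f_j\|-\tfrac12\|\xi_j\|^2 .$$
For $j\notin J$, (1) gives $\xi_j^Tf_j\le-a_x^Tf_j\le-\frac12\|f_j\|$. Let $\Lambda=\sum_{j\in J}\mu_j$. Since $\|\xi_N\|^2=2\sum_j\mu_j\xi_j^Tf_j+N\beta^2$, we obtain
$$\|\xi_N\|^2+\sum_{j\in J}\mu_j\|\xi_j\|^2+\tfrac12N\beta\le2R\Lambda.\tag{7}$$
In particular $\Lambda\ge2R/\varepsilon_0^2$. Define
$$z^\circ=(x^\circ,s^\circ)=\frac1\Lambda\Big(\sum_{j\in J}\mu_j\hat z(x_j)+\sum_{j\notin J}\mu_j(0,f_j)\Big).$$
Then $\zeta-\xi+w=\xi_N/\Lambda$, which by (7) has norm at most $\sqrt{2R/\Lambda}\le\varepsilon_0$.

It remains to bound $q(z^\circ)$. By (7) and convexity, $\|x^\circ-x_0\|^2\le2R$. Also $N\beta^2\le4R\Lambda\beta=\Lambda$. Telescoping gives
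$$\sum_j\mu_jf_j^T(x^\circ-x_j)=\tfrac12\|x^\circ-x_0\|^2-\tfrac12\|x^\circ-x_N\|^2+\tfrac12N\beta^2\le\Lambda .$$
On $J$, the vector $f_j$ is $\hat s(x_j)-x_j$ plus a constant. Since $\sum_J\mu_j(x^\circ-x_j)=0$, the constant contributes nothing to the left side, and $-x_j$ contributes $\sum_J\mu_j\|x^\circ-x_j\|^2\ge0$. Outside $J$ we have $f_j^Tx_j\le0$. The left side is therefore at least $\Lambda(q(z^\circ)-\vartheta)$.

So $q(z^\circ)-\vartheta\le1$. Lemmas 2.3(i) and 2.4 now supply $H^\circ$. □

Next we choose the rate $\tau$ at which the anchor moves.

**Lemma 3.2** *Given a vector $v$ and $\tau^0>0$, one can find with $O(\Gamma^7)$ oracle calls a number $\tau$ and a $(1,3\Gamma)$-centered $(z^\circ,H^\circ)$ such that $(\xi,\zeta)=z^\circ-a$ satisfies*
$$\tau^0\le\tau\le\max\{\tau^0,\|v\|\},\qquad\|\tau(\xi-\zeta)-v\|\le\varepsilon_0\tau,\qquad\xi^T\zeta\ge-\Gamma .$$
*Moreover, $r:=\tau(\xi+\zeta)$ satisfies*
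$$\tfrac14\Gamma(\|r\|^2-\|v\|^2)\le105(\tau^0\Gamma)^2-(\|v\|/300)^2.\tag{8}$$

**Proof:** Apply Lemma 3.1 to $w=tv$, increasing $t$ from $0$ to $1/\tau^0$ in increments $1/\|v\|$. The last increment may be shorter, and if $v=0$ we use only $t=1/\tau^0$. Stop as soon as $\xi^T\zeta<-\Gamma$.

Since $4\xi^T\zeta\ge-\|\xi-\zeta\|^2$, we do not stop at $w=0$. Whenever $\xi^T\zeta\ge-\Gamma$, inequality (4) gives $\|\xi\|+\|\zeta\|\le210\Gamma$, and so $\|w\|\le211\Gamma$. Hence Lemma 3.1 is applicable each time, and it is used $O(\Gamma)$ times.

If we never stop, keep the last output and put $\tau=\tau^0$.

Otherwise, let $z'$ and $z''$ be the last two outputs. By continuity, some convex combination $z^\circ$ of them has $\xi^T\zeta=-\Gamma$. Let $t$ be the same combination of their parameters, so that $\|\xi-\zeta-tv\|\le\varepsilon_0$. Since $\|\xi-\zeta\|\ge2$, we have $t\|v\|\ge1$. Thus $\tau=1/t$ lies in $[\tau^0,\|v\|]$. If the weights are $\gamma$ and $1-\gamma$, the extra term in Lemma 2.4 is
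$$-\gamma(1-\gamma)q(z'-z'')\le(1+2\varepsilon_0)^2/16\le\Gamma .$$
So we obtain a $(1,3\Gamma)$-centered $(z^\circ,H^\circ)$.

In both cases (4) yields
$$\|v\|\le211\Gamma\tau,\qquad\tau^2\xi^T\zeta\le105(\tau^0)^2\Gamma-\tau^2\Gamma .$$
Consequently,
$$\|r\|^2\le(\|v\|+\varepsilon_0\tau)^2+4\tau^2\xi^T\zeta\le\|v\|^2+420(\tau^0)^2\Gamma-2\tau^2\Gamma .$$
Multiply by $\Gamma/4$ and use $\tau\Gamma\ge\|v\|/211$ to get (8). □

The blocks are coupled by the linear system
$$A\Delta x=0,\qquad A^T\Delta y+\Delta s=0,\qquad W_i\Delta x_i+W_i^{-T}\Delta s_i=\rho_ir_i\quad(i=1,\dots,m).\tag{9}$$
As in [2], solving it amounts to one orthogonal decomposition in the transformed space. Put
$$D_{x,i}=W_i\Delta x_i/\rho_i,\qquad D_{s,i}=W_i^{-T}\Delta s_i/\rho_i,\qquad u_i=\tfrac12(D_{x,i}-D_{s,i}-v_i).\tag{10}$$

**Lemma 3.3** *We have*
$$\sum_i\Gamma_i\big(v_i^Tu_i+\|u_i\|^2\big)\le10^4\delta^2\nu-\sum_i(\|v_i\|/300)^2 .$$

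**Proof:** From $\Delta x^T\Delta s=0$ and $\rho_i^2=\rho^2\Gamma_i$ we get $\sum_i\Gamma_iD_{x,i}^TD_{s,i}=0$. Since $D_{x,i}+D_{s,i}=r_i$, this says that
$$\sum_i\Gamma_i\|2u_i+v_i\|^2=\sum_i\Gamma_i\|r_i\|^2 .$$
Expand the left side and apply (8), where $105(\tau_i^0\Gamma_i)^2=8505\,\delta^2\vartheta_i\Gamma_i$. □

## 4 Polynomiality of the algorithm

Lemma 3.3 is the source of the square root: lowering the level disturbs the blocks by a total of order $\delta^2\nu$. We must show that this disturbance never accumulates in one block. Call an iteration *full* if $\eta=1$, and *short* otherwise. Updated quantities carry a superscript $+$.

**Lemma 4.1** *Assume (6), and let $C=\alpha e^L\chi^2/(4\theta)$. Then $\Psi^+\le e^{2L}$. Moreover, $\Psi^+\le\Psi+C$ in a full iteration, and $\Psi^+\le\Psi-C$ in a short one.*

**Proof:** The exponent of $\pi_i$ changes by $y_i=\alpha(2\eta d_i^Tu_i+\eta^2\|u_i\|^2)$, and
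$$|y_i|\le3\alpha\omega\eta\|u_i\|\le3\alpha\omega\chi=1 .$$
Use $e^y\le1+y+y^2$ for $|y|\le1$, and $1+9\alpha\omega^2\le1/(2\theta)$. This gives
$$\pi_i^+-\pi_i\le\frac{\alpha P\eta}\theta\Big(v_i^Tu_i+\tfrac12\|u_i\|^2\Big).$$
By Lemma 3.3,
$$\Psi^+-\Psi\le\frac{\alpha P\eta}{\theta}\Big(\frac{10^{-12}}{L^4}-\sum_i\frac{\|v_i\|^2}{300^2}-\frac12\sum_i\Gamma_i\|u_i\|^2\Big).\tag{11}$$

If $P=e^L$, then $\Psi^+\le e\Psi\le e^{1+L}\nu\le e^{2L}$.

If $P>e^L$, a block with $\pi_i=P$ has $\|d_i\|^2>\omega^2/2$ and $v_i=2\theta d_i$. For this block,
$$\frac{\|v_i\|^2}{300^2}\ge\frac{(\theta\omega)^2}{45000}\ge\frac{10^{-12}}{L^4}.$$
The first two terms in the bracket of (11) then have a nonpositive sum, and $\Psi^+\le\Psi$.

Since $10^{-12}/L^4\le\chi^2/4$, in both cases
$$\Psi^+-\Psi\le\frac{\alpha e^L}\theta\Big(\frac{\chi^2}4-\frac\eta2\max_i\|u_i\|^2\Big).$$
In a short iteration, $\eta\max_i\|u_i\|^2=\chi^2/\eta\ge\chi^2$. □

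We turn to the anchors. For use in Theorem 4.4, we allow two small changes to the update.

**Lemma 4.2** *An iteration preserves (6). This remains true if $\rho$ is multiplied by $1+\eta\delta$ instead of $1-\eta\delta$. It also remains true if a vector $g$ with $\|W_i^{-T}g_i\|\le\rho_i\eta\delta/5$ for all $i$ is added to $s^+$.*

**Proof:** Lemma 4.1 gives $\Psi^+\le e^{2L}$, and hence $\|d_i^+\|\le\omega$. Fix a block, omit its index, and work in the old scaled coordinates. Write $\sigma=\rho^+/\rho=1\pm\eta\delta$. From Lemma 3.2, $\Gamma\le4\vartheta$ and $\|v\|\le2\theta\omega$, we have
$$4.5\,\eta\delta\le\lambda\le\frac1{2000L^2}.\tag{12}$$

*The scaling changes slowly.* By Lemma 2.3(ii),
$$[z^\circ,a]=q(z^\circ)+q(a)-\xi^T\zeta\le\big((1+\sqrt{12})^2+(1+\sqrt{96})^2+4\big)\vartheta\le141\vartheta .$$
For a unit vector $h$, both $a_x\pm h/2$ lie in $K$. Applying (1) to $(z^\circ,H^\circ)$ gives $\|h\|_{H^\circ}\le2a_x^Ts^\circ\le282\vartheta\le e^L$. The dual argument gives the same bound for $\|h\|_{(H^\circ)^{-1}}$. Thus $\|\log G\|\le2\lambda L$. With (12) we get $\|\log(\sigma G^{\pm1})\|\le3\lambda L\le1$, and so
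$$\|I-\sigma G^{\pm1}\|\le6\lambda L.\tag{13}$$

*The new anchor is an average.* Let $f=v-\tau(\xi-\zeta)$, so that $\|f\|\le\varepsilon_0\tau$. By (10), the new iterate, before $g$ is added, is
$$a+(d,-d)+\eta(D_x,D_s)=a+\lambda(\xi,\zeta)+\tfrac\eta2(f,-f)+(d^+,-d^+).$$
Let $a'$ be the new iterate, including the scaled $g$, minus $\sigma(G^{-1}d^+,-Gd^+)$. The new anchor is then $\sigma^{-1}(Ga_x',G^{-1}a_s')$. We must therefore show that $(a'/\sigma,G^2)$ is $(\frac12,24\Gamma)$-centered.

Write $a'=a+\lambda(\xi,\zeta)+\lambda k/4$. By (12) and (13), each component of $\lambda k/4$ has norm at most
$$\lambda\Big(\frac{\varepsilon_0}2+6L\omega+\frac1{22.5}\Big)\le\frac\lambda8 .$$
Hence $k\in\frac12\mathcal B(I)$, and
$$a'=\big(1-\tfrac54\lambda\big)a+\tfrac14\lambda(a+k)+\lambda z^\circ .$$
With the matrices $I$, $I$ and $H^\circ$, these three pairs are centered with parameters $(\frac12,24\Gamma)$, $(0,48\Gamma+\frac12)$ and $(1,3\Gamma)$. Apply Lemma 2.4. It gives $t=\frac12+\frac38\lambda$, and the mean is $(H^\circ)^{\lambda/t}=G^2$. So $(a',G^2)$ is $(t,D)$-centered with
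$$D=24\Gamma-15\lambda\Gamma+\tfrac\lambda8+q(a'-a)-\tfrac\lambda4q(k)-\lambda\xi^T\zeta .$$
By (4), $q(a'-a)\le105\lambda^2\Gamma\le\lambda\Gamma$. Also $q(k)\ge-\frac14$ and $\xi^T\zeta\ge-\Gamma$. It follows that $D\le(1-\lambda/2)24\Gamma$.

*The gain covers the change of level.* Let $h\in\frac12\mathcal B(G^2)$. By (12), $\sigma/2\le t$, so that $a'\pm\sigma h\in K\times K^*$. Homogeneity and Lemma 2.3(ii) give
$$\sigma\sqrt{S_1(a'/\sigma,h)}=\sqrt{S_\sigma(a',\sigma h)}\le\big(1-\tfrac\lambda4\big)\sqrt{24\Gamma}+\eta\delta\sqrt\vartheta .$$
The right side is at most $(1-\eta\delta)\sqrt{24\Gamma}\le\sigma\sqrt{24\Gamma}$, because
$$\eta\delta\Big(1+\sqrt{\frac{\vartheta}{24\Gamma}}\Big)\le\frac94\eta\delta\sqrt{\frac\vartheta\Gamma}=\frac{\eta\tau^0}4\le\frac\lambda4 .\qquad\square$$

The main result now follows.

**Theorem 4.3** *Let each $K_i$ be given by an oracle for a $(\vartheta_i,\Gamma_i)$-field, and let $\nu=\sum_i\vartheta_i\Gamma_i$. Start the algorithm at a central pair with gap $g_0>\epsilon$. Then all iterates are feasible, and the algorithm stops with $x^Ts\le\epsilon$ after*
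$$O\big(\sqrt\nu\,\log^2(2\nu)\log(2g_0/\epsilon)\big)$$
*iterations. Each iteration solves one system (9) and calls the $i$-th oracle $O(\Gamma_i^7)$ times. The implied constants are absolute.*

**Proof:** Property (6) holds throughout, by Lemma 4.2. Since $z_i\in a_i+\omega\mathcal B(I)$, the iterates are feasible. Lemma 2.3 gives $E(z_i)\le196\vartheta_i$ and $q(z_i)\le225\vartheta_i$. Therefore
$$x^Ts\le225\nu\rho^2.\tag{14}$$
The potential $\Psi$ starts at its smallest possible value, $\sum_i\Gamma_i$. By Lemma 4.1, the short iterations thus never outnumber the full ones. After $N$ iterations, $\nu\rho^2\le(1-\delta)^Ng_0$. So $\lceil\delta^{-1}\log(225g_0/\epsilon)\rceil$ iterations suffice. □

A central pair is not needed if one first follows an auxiliary path backwards, as in [14].

**Theorem 4.4** *Let the cones be given as in Theorem 4.3. Suppose that (P) has a bounded feasible set, and that a strictly feasible $x^0$ is known. Put $s_i^0=\sqrt{\Gamma_i}\,\hat s_i(x_i^0/\sqrt{\Gamma_i})$, and let $V$ be the maximum of $(c-s^0)^T(x-x')$ over feasible $x,x'$. For $0<\epsilon\le1$, a feasible pair with gap at most $\epsilon$ can be computed with*
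$$O\big(\sqrt\nu\,\log^2(2\nu)\log(2\nu(1+V)/\epsilon)\big)$$
*linear systems of the form (9).*

**Proof:** For the objective $s^0$, the pair $(x^0,s^0)$ is central at level $1$. Iterate from this pair with $\rho^+=(1+\eta\delta)\rho$. Let $W$ be block diagonal with blocks $W_i$.

By (6), $x+h$ is feasible whenever $Ah=0$ and $\|Wh\|\le\rho/4$. Hence the projection of $W^{-T}(c-s^0)$ onto $W\ker A$ has norm at most $4V/\rho$. This projection equals $W^{-T}g$ with $g=c-s^0-A^Ty$ for some $y$, and it costs one extra system per iteration.

At the first full iteration with $\|W^{-T}g\|\le\rho\delta/5$, add $g$ to $s^+$. The test is passed whenever $\rho^2\ge20V/\delta$. By Lemma 4.1 this phase therefore takes $N_1=O(\delta^{-1}\log(2+V/\delta))$ iterations, and at its end $\log\rho\le\delta N_1$.

The pair is now feasible for (P) and (D), and (6) holds by Lemma 4.2. Continue as in Figure 1. Over the whole run the short iterations never outnumber the full ones, so (14) gives the bound. □

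If $x^0-\gamma(x-x^0)$ is feasible for all feasible $x$, then $0\le x^Ts^0\le\nu(1+1/\gamma)$ on the feasible set. So $V$ depends on the starting point only through its usual symmetry coefficient $\gamma$.

**Corollary 4.5** *(i) Let one factor have a logarithmically homogeneous self-concordant barrier with parameter $\nu_0$, and let the other factors be $\kappa_i$-round. Assume access to the barrier's gradient and Hessian, to the maps $T$, and to separating hyperplanes. Then Theorems 4.3 and 4.4 hold with $\nu=16(\nu_0+\sum_i\kappa_i^2)$.*

*(ii) Consider an SDP of order $n$ with additional constraints $f_i(y_i)\le t_i$, where $y_i$ and $t_i$ are affine in the matrix variable. Suppose that the feasible set is bounded and that a strictly feasible point is known. Then Theorem 4.4 holds with $\nu=O(n+\sum_ic_i)$, where $c_i$ is as follows.*

| $f_i$ | $c_i$ |
|---|---|
| $1$-strongly convex, with $M$-Lipschitz gradient | $M$ |
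| $p$-th power of the $\ell_p$ norm on $\mathbb R^d$, $1<p<\infty$ | $O_p(d^{\lvert1-2/p\rvert})$ |
| $p$-th power of the Schatten $p$-norm on symmetric $d\times d$ matrices, $2\le p<\infty$ | $O_p(d^{1-2/p})$ |

*The last two rows also cover constraints $\|y_i\|_p\le t_i$.*

**Proof:** Part (i) follows from Lemma 2.2. For (ii), use $-\log\det$ on the semidefinite cone. Write each further constraint as $(1,t_i,y_i)\in K_{f_i}$, and apply Lemmas A.2 and A.3. A norm constraint is $(t_i,t_i,y_i)\in K_{f_i}$. Separating hyperplanes for $K_{f_i}$ come from $u\ge0$ and the tangent planes of $f_i$. □

## 5 Concluding remarks

Barrier gradients and pairs of circular cones are the two extreme cases, $\Gamma=O(1)$ and $\Gamma=4\vartheta$, of one notion. The product $\vartheta\Gamma$ takes over the role of the barrier parameter, including its additivity. Treating the blocks separately is essential here. Merging their fields would give the parameter $(\sum_i\vartheta_i)(\sum_i\Gamma_i)$, and so a bound linear in the number of round cones.

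For SDP alone, Theorem 4.3 recovers the bound of [2] only up to the factor $\log^2(2\nu)$. For a single $\ell_p$ constraint, the exponent in [1] is smaller than ours. Our constants and the number of oracle calls per iteration are far from practical, and we prove no lower bound.

Finally, the semidefinite cone enters Corollary 4.5 through its barrier, since its roundness is of order $n$. Its order intervals $(K-x)\cap(x-K)$ are, however, within a factor $\sqrt n$ of ellipsoids. We leave open whether this symmetric distortion bounds the number of iterations per digit for every cone, up to logarithmic factors.

## References

[1] D. Adil, R. Kyng, R. Peng, and S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. *Proc. SODA*, 2019.

[2] A.B. Berkelaar, J.F. Sturm, and S. Zhang. Polynomial primal–dual cone affine scaling for semidefinite programming. *Applied Numerical Mathematics*, 29:317–333, 1999.

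[3] S. Bubeck, M.B. Cohen, Y.T. Lee, and Y. Li. An homotopy method for $\ell_p$ regression provably beyond self-concordance and in input-sparsity time. *Proc. STOC*, 2018. arXiv:1711.01328.

[4] C.B. Chua. The primal-dual second-order cone approximations algorithm for symmetric cone programming. *Foundations of Computational Mathematics*, 7, 2007.

[5] M.B. Cohen, Y.T. Lee, and Z. Song. Solving linear programs in the current matrix multiplication time. *Journal of the ACM*, 68, 2021.

[6] S. Fitzpatrick. Representing monotone operators by convex functions. *Proc. Centre Math. Anal. Austral. Nat. Univ.*, 20:59–65, 1988.

[7] O. Heinävaara. Tracial joint spectral measures. *Inventiones Mathematicae*, 2025.

[8] S. Jiang, R. Kyng, and G. Zöcklein. Solving linear programs in truly matrix multiplication time. arXiv:2612.24403, 2026.

[9] Y.T. Lee, Z. Song, and Q. Zhang. Solving empirical risk minimization in the current matrix multiplication time. *Proc. COLT*, 2019.

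[10] A.S. Lewis and H.S. Sendov. Twice differentiable spectral functions. *SIAM Journal on Matrix Analysis and Applications*, 23:368–386, 2001.

[11] P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. *SIAM Journal on Numerical Analysis*, 16:964–979, 1979.

[12] S. Mehrotra and J. Sun. An interior point algorithm for solving smooth convex programs based on Newton's method. *Contemporary Mathematics*, 114:265–284, 1990.

[13] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[14] Yu. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

[15] D. Papp and A. Varga. Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization. arXiv:2502.16020, 2025.

[16] W. Pusz and S.L. Woronowicz. Functional calculus for sesquilinear forms and the purification map. *Reports on Mathematical Physics*, 8:159–170, 1975.

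[17] J. Renegar and M. Sondjaja. A polynomial-time affine-scaling method for semidefinite and hyperbolic programming. arXiv:1410.6734, 2014.

[18] J.F. Sturm and S. Zhang. An $O(\sqrt nL)$ iteration bound primal–dual cone affine scaling algorithm for linear programming. *Mathematical Programming*, 72:177–194, 1996.

[19] G. Xue and Y. Ye. An efficient algorithm for minimizing a sum of $p$-norms. *SIAM Journal on Optimization*, 10:551–579, 2000.

[20] R.-J. Zhang, W. Fu, and Y.-H. Dai. A primal–dual interior-point method for nonsymmetric conic optimization with conjugate-free scaling. arXiv:2608.09206, 2026.

## A Technical Lemmas

**Lemma A.1** *Let $H_j\succ0$, and let $\gamma_j\ge0$ add up to one. One can compute a matrix $H\succ0$, called their mean, with $\mathcal B(H)\subseteq\sum_j\gamma_j\mathcal B(H_j)$. The mean of $I$ and $H_2$ is $H_2^{\gamma_2}$.*

**Proof:** Discard zero weights. For two matrices take
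$$H=H_1^{1/2}\big(H_1^{-1/2}H_2H_1^{-1/2}\big)^{\gamma_2}H_1^{1/2}.$$
Choose coordinates in which $H_1=I$ and $H_2$ is diagonal. Hölder's inequality gives
$$\|y\|_H\le\|y\|_{H_1}^{\gamma_1}\|y\|_{H_2}^{\gamma_2}\le\gamma_1\|y\|_{H_1}+\gamma_2\|y\|_{H_2},$$
and likewise for the inverses. These norms are the support functions of the ellipsoids concerned, which proves the inclusion. Further matrices are merged one at a time. □

For a differentiable convex $f:\mathbb R^d\to\mathbb R$, define
$$K_f=\operatorname{cl}\{(u,t,y):u>0,\ t\ge uf(y/u)\},\qquad f_y(h)=f(y+h)-f(y)-f'(y)^Th .$$
The sets $\{h:f_y(h)\le\sigma\}$ with $\sigma>0$ are the *sections* of $f$.

**Lemma A.2** *If every section of $f$ lies between $B$ and $\kappa B$ for some ellipsoid $B$ centered at the origin, then $K_f$ is $4\kappa$-round.*

**Proof:** After scaling, an interior point has the form $(1,f(y_0)+\sigma,y_0)$ with $\sigma>0$. Let the linear map $Q$ take the corresponding $B$ to the unit ball. The map
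$$(u,t,y)\mapsto\Big(u,\ \frac{t-uf(y_0)-f'(y_0)^T(y-uy_0)}\sigma,\ Q(y-uy_0)\Big)$$
takes the point to $(1,1,0)$ and $K_f$ to $K_g$. Here $g\ge0$, $g(0)=0$, and $\{g\le1\}$ lies between the balls of radii $1$ and $\kappa$. By convexity of $g$,
$$\{\|y\|\le\min(u,t)\}\subseteq K_g\subseteq\{u,t\ge0,\ \|y\|\le\kappa\max(u,t)\}.$$
Put $t'=(u+t)/2$ and $y'=\sqrt2\,((u-t)/2,\,y)$. The point becomes $(1,0)$, and $K_g$ lies between $\{\|y'\|\le t'\}$ and $\{\|y'\|\le\sqrt{2+8\kappa^2}\,t'\}$. □

**Lemma A.3** *The functions in the three rows of Corollary 4.5 satisfy the hypothesis of Lemma A.2 with $\kappa=\sqrt M$, $\kappa=O_p(d^{|1/2-1/p|})$ and $\kappa=O_p(d^{1/2-1/p})$, respectively.*

**Proof:** In the first case, $\frac12\|h\|^2\le f_y(h)\le\frac M2\|h\|^2$.

Write $\asymp$ for equality up to positive factors that depend only on $p$. For the scalar function $f=|\cdot|^p$,
$$f_y(h)\asymp\psi_y(h):=h^2(|y|+|h|)^{p-2}.\tag{15}$$
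This is clear for $y=0$. Otherwise we may take $y=1$ by homogeneity. The ratio of the two sides is then continuous and positive for $h\ne0$, with finite positive limits at $0$ and $\pm\infty$.

For the $\ell_p$ norm, choose $b_j>0$ with $\psi_{y_j}(b_j)=\sigma$. Then $\psi_{y_j}(tb_j)/\sigma$ lies between $t^2$ and $|t|^p$. In the coordinates $h_j/b_j$, the section thus contains a constant multiple of the unit $\ell_{\min(2,p)}$ ball, and lies in a constant multiple of the unit $\ell_{\max(2,p)}$ ball. One of these balls is Euclidean, and the other is within a factor $d^{|1/2-1/p|}$ of it.

For the Schatten norm with $p\ge2$, the function $f$ is twice differentiable [10]. We use the theorem of Heinävaara [7] that the real span of any two matrices, under the Schatten $p$-norm, embeds linearly and isometrically in an $L_p$ space. Integrating (15) in that space gives
$$f_Y(Z)\asymp f''(Y)[Z,Z]+\|Z\|_p^p .$$
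Since $\|Z\|_p\le\|Z\|_F\le d^{1/2-1/p}\|Z\|_p$, we can take for $B$ a constant multiple of
$$\{Z:\ \sigma^{-1}f''(Y)[Z,Z]+\sigma^{-2/p}\|Z\|_F^2\le1\}.\qquad\square$$
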